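\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\title{A Relative-Error Algorithm for Nonnegative Sparse Regression with Self Dictionary, and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for near-separable nonnegative matrix factorization are judged in practice by the Frobenius error of the selected columns. Their known guarantees, however, need small noise in every column and a well conditioned basis. In this paper we remove both assumptions. Let $M(:,\K)H$ be any approximation of $M$ by $r$ of its columns, where $H\geq 0$ has condition number at most $\chi$ after row scaling. We select $\tilde\cO(r^2/\delta+r\chi^2/\delta^3)$ columns whose nonnegative fit has at most $1+\delta$ times its Frobenius error. Noise, outliers and duplicates are arbitrary, and the running time is nearly linear in the number of data points. We also show that the exponents of $r$ and $\chi$ are optimal for polynomial-time algorithms, unless 3-SAT with $\nu$ clauses can be solved in randomized time $2^{\nu^{1-\Omega(1)}}$. In particular, $r^{2-o(1)}$ columns are then needed even for $\chi=2$, whereas $\cO(r/\delta)$ columns suffice when the coefficients may be negative.
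\end{abstract}

\paragraph*{Keywords} Nonnegative matrix factorization, separability, self dictionary, column subset selection, relative error, outliers, hardness of approximation.

\section{Introduction}

Let $M\in\R^{m,n}$, $n\geq2$, be a matrix whose columns $m_1,\dots,m_n$ are data points. We look for a few of these points whose nonnegative combinations approximate all the others. The quality of an index set $\cS\subseteq[n]=\{1,\dots,n\}$ is
\[
\err(\cS)=\min_{Z\geq 0}\norm{M-M(:,\cS)Z}_F .
\]
Minimizing $\err$ over sets of size $r$ is known as nonnegative sparse regression with self dictionary, or as the nonnegative CX problem~\cite{HMT08}. For $M\geq0$ it is the least squares form of near-separable nonnegative matrix factorization (NMF)~\cite{AGKM12}. There one writes
\begin{equation}\label{eq:model}
M=M(:,\K)H+N,\qquad |\K|=r,\quad H\in\R_+^{r,n}.
\end{equation}
In a hyperspectral image, $\K$ indexes the pure pixels and the rows of $H$ are the abundance maps of the materials. We make no assumption on $N$, so \eqref{eq:model} only names a solution that we want to compete with.

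\subsection{Guarantees for Self Dictionary based Approaches}

Following \cite{EMO12,ESV12,BRRT12,GL14}, Gillis and Luce~\cite{GL18} proposed a fast gradient method for the convex model
\begin{equation}\label{eq:GL}
\min_{X\in\Omega}\ \tfrac12\norm{M-MX}_F^2+\mu\trace(X),\qquad
\Omega=\{X\in\R^{n,n}_+\mid X_{ii}\leq1,\ w_iX_{ij}\leq w_jX_{ii}\ \forall i,j\},
\end{equation}
where $w_j=\norm{m_j}_1$. It uses the Frobenius norm and does not normalize the data. On real images they rank algorithms by $\err$, and they explain that the available theory rarely applies to such data: the noise is large, there are outliers, and the mixing model is inexact.

Indeed, the robustness theorems for near-separable NMF, such as those in \cite{AGKM12,BRRT12,GV14,GL14,Miz21}, require the \emph{largest} column of $N$ to be small compared with a measure of the conditioning of $M(:,\K)$. Outliers are covered only in special position. They must be linearly independent of the basis and of each other in \cite[sec.~3]{GV14}, and their cone must form a positive angle with the span of the basis in \cite[sec.~3]{GL14}. Greedy and sampling methods need fewer assumptions, but they incur an additive error proportional to the size of the data, which decays only polynomially with the number of selected columns \cite{SSZ10,BSZ15,BHR16}.

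Much more is known without the constraint $Z\geq0$. One can then find $\cO(r/\delta)$ columns whose error is within a factor $1+\delta$ of that of any rank-$r$ approximation; see \cite{GS12,BDM14} and the earlier work \cite{DV06,DMM08}. To our knowledge, no such \emph{relative-error} theorem was known for nonnegative coefficients.

\subsection{Contribution and Outline of the Paper}

We prove such a theorem, and we determine how many columns it requires.
\begin{itemize}
\item In section~\ref{sec:faint}, we observe that outliers of arbitrarily small norm can take over the solution of~\eqref{eq:GL}.
\item In section~\ref{sec:upper}, we give an algorithm with error at most $(1+\delta)\norm N_F$ that selects $\tilde\cO(r^2/\delta+r\chi^2/\delta^3)$ columns (Theorem~\ref{th:upper}). Here $\chi$ bounds the condition number of $H$ after row scaling. The number of columns does not depend on $m$, $n$, the noise, or the conditioning of $M(:,\K)$.
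\item In section~\ref{sec:lower}, we show under a complexity hypothesis that both terms, $r^2$ and $r\chi^2$, are necessary for polynomial-time algorithms, up to a factor $r^{o(1)}$ (Theorem~\ref{th:lower}).
\end{itemize}
Throughout, $\norm\cdot$ is the Euclidean norm, $\one$ is the vector of all ones, $\one_T$ is the indicator vector of a set $T$, and $e_i$ is a standard unit vector.

\section{The Model \eqref{eq:GL} in the Presence of Faint Outliers}\label{sec:faint}

An outlier of small norm hardly affects the residual. As an element of the dictionary, however, it is as useful as any other column.

\begin{proposition}
Let $M=[M_0,\ \omega I_m]$, where $M_0\geq0$ has no zero column and $\omega>0$. For every $\mu>0$, the model~\eqref{eq:GL} has an optimal solution whose nonzero rows all correspond to the last $m$ columns.
\end{proposition}
\begin{proof}
Let $X$ be optimal, let $Y=\min(MX,M)$ entrywise, and put $y_l=\max_jY_{lj}/w_j\leq1$. The constraints in $\Omega$ give $y_l\leq\sum_iX_{ii}M_{li}/w_i$, hence $\sum_ly_l\leq\trace(X)$. Let the row of $X'$ that corresponds to $\omega e_l$ be $Y(l,:)/\omega$, with its diagonal entry raised to $y_l$, and let the other rows be zero. Then $X'\in\Omega$, $\trace(X')\leq\trace(X)$ and $Y\leq MX'\leq M$. So $X'$ is optimal as well.
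\end{proof}

If $M_0$ is positive and exactly $r$-separable, the best $r$ columns have error at most $\omega\sqrt m$. Fewer than $m$ of the outliers leave an error that stays bounded away from zero as $\omega\to0$. We therefore keep the idea of placing a weight on each column, as $\diag(X)$ does, but we compute the weights differently.

\section{Relative Error by Reweighted Sampling}\label{sec:upper}

\subsection{Conditioning of the Abundances}

For $H\in\R^{r,n}$ of rank $r$, define
\[
\chi(H)=\inf_{\Delta}\ \frac{\sigma_{1}(\Delta H)}{\sigma_{r}(\Delta H)},
\]
where $\Delta$ ranges over the positive diagonal matrices and $\sigma_i$ is the $i$th largest singular value. We set $\chi(H)=\infty$ if the rank is smaller. This number is large when the abundance maps are almost linearly dependent. It does not depend on the spectra, and a material that is merely rare does not make it large. For the middle point data of \cite{GL18} we have $4HH^T=(r+2)I+\one\one^T$, so $\chi(H)\leq\sqrt2$. If a column $h$ is uniform on the unit simplex, then $\mathbb E\,hh^T$ is proportional to $I+\one\one^T$, so $\chi(H)^2\leq r+1+o(1)$ for large independent samples. In both examples the following bound is $\tilde\cO(r^2)$ for fixed $\delta$.

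\begin{theorem}\label{th:upper}
There is a randomized polynomial-time algorithm that takes $M\in\R^{m,n}$, $r$, $\chi\geq1$ and $\delta\in(0,1]$, and returns a set $\cS$ with
\[
|\cS|=\cO\left(\Big(\frac{r^2}{\delta}+\frac{r\chi^2}{\delta^3}\Big)\log\frac{2r\chi}{\delta}\right).
\]
For every decomposition \eqref{eq:model} with $\chi(H)\leq\chi$, it satisfies
\[
\err(\cS)\leq(1+\delta)\,\norm{M-M(:,\K)H}_F
\]
with probability at least $1-n^{-r}$.
\end{theorem}

The conditioning of $H$ is used only to show that the basis columns are close to a subspace that we can compute. Given a subspace $U$ with orthogonal projector $P$, we write $c_i=\norm{(I-P)m_i}$ and $c_\K=(c_i)_{i\in\K}$.

\begin{lemma}\label{lem:subspace}
Suppose that $\norm{(I-P)M}_F$ is at most twice the error of a best rank-$r$ approximation of $M$. Then $\norm{H^Tc_\K}\leq3\chi(H)\norm N_F$ for every decomposition~\eqref{eq:model} with $\chi(H)<\infty$.
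\end{lemma}
\begin{proof}
Let $C=(I-P)M(:,\K)$. Since $M-N$ has rank at most $r$, we have $\norm{CH}_F\leq\norm{(I-P)M}_F+\norm N_F\leq3\norm N_F$. For every positive diagonal $\Delta$,
\[
\norm{H^Tc_\K}\leq\sigma_1(\Delta H)\norm{\Delta^{-1}c_\K}=\sigma_1(\Delta H)\norm{C\Delta^{-1}}_F\leq\frac{\sigma_1(\Delta H)}{\sigma_r(\Delta H)}\norm{CH}_F.\qedhere
\]
\end{proof}

\subsection{Related Work}

Our algorithm uses the weight doubling scheme that Clarkson introduced for polytope covering~\cite{C93}; see also \cite{BG95}. That scheme covers all points, and its output size grows with the ambient dimension. We need two changes.

First, we do not know which points the best solution fits well. We therefore pick the point that drives the update with probability proportional to its squared residual, as in adaptive sampling~\cite{DV06}. As in XRAY~\cite{KSK13}, its residual is then used to score the columns.

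Second, we cannot reduce the dimension by projecting onto $U$, because a column may have an excellent projection and still be far from $U$. We work in $\R^m$ instead, and ask each column to pass a margin proportional to its own distance from $U$. For $\gamma\in(0,1]$ and $f\in\R^m$, let
\[
V(f)=\{i\in[n]\mid f^Tm_i>\gamma\,c_i\norm f\}.
\]
The next lemma is a version of the $\epsilon$-net theorem~\cite{HW87} for these sets. The covering step in its proof is the perceptron argument, used for the same purpose in~\cite{Z02}.

\begin{lemma}\label{lem:net}
Let $\dim U\leq d$ with $d\geq1$, let $\epsilon\in(0,1/8]$, and put $x=(d+4/\gamma^2)/\epsilon$ and $s=\lceil10x\ln x\rceil$. Let $\cS$ consist of $s$ independent draws from a distribution $\pi$ on $[n]$. With probability at least $2/3$, every $f$ with $f^TM(:,\cS)\leq0$ satisfies $\pi(V(f))\leq\epsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:net}.
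\end{proof}

\subsection{The Algorithm and its Analysis}

\begin{algorithm}[ht]
\caption{Reweighted Sampling for Nonnegative Regression with Self Dictionary}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $M\in\R^{m,n}$, a rank $r$, a subspace $U$ of dimension at most $d$, and $\delta,\gamma\in(0,1]$.
\ENSURE A set of at most $s$ column indices.
\STATE $\epsilon\leftarrow\delta/(8r)$; $s\leftarrow$ the value in Lemma~\ref{lem:net}; $T\leftarrow\lceil25(r/\delta)\ln n\rceil$; $y\leftarrow\one\in\R^n$;
\FOR{$T$ rounds}
\STATE Draw $s$ indices independently from $\pi=y/\norm y_1$, and call their set $\cS$;
\STATE $R\leftarrow M-M(:,\cS)Z$, where $Z\geq0$ minimizes $\norm R_F$; return $\cS$ if $R=0$;\label{line:nnls}
\STATE Draw $j$ with probability $\norm{R(:,j)}^2/\norm R_F^2$; $f\leftarrow R(:,j)$;
\STATE If $\pi(V(f))\leq\epsilon$, double $y_i$ for all $i\in V(f)$;
\ENDFOR
\STATE Return the sampled set $\cS$ with the smallest $\err(\cS)$.
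\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
For every decomposition~\eqref{eq:model}, with probability at least $1-n^{-r}$, the output of Algorithm~\ref{alg} satisfies
\[
\err(\cS)\leq(1+\delta)\big(\norm N_F+\gamma\norm{H^Tc_\K}\big).
\]
\end{lemma}
\begin{proof}
Define $\beta\in\R^n$ by $\beta_j=\norm{N(:,j)}+\gamma\,c_\K^TH(:,j)$, so that $\norm\beta\leq\norm N_F+\gamma\norm{H^Tc_\K}$. Call a round \emph{good} if $\norm R_F\leq(1+\delta)\norm\beta$. It suffices to show that a good round occurs.

The optimality conditions of nonnegative least squares say that $f=R(:,j)$ satisfies $f^TM(:,\cS)\leq0$ and $f^Tm_j=\norm f^2$. If $V(f)$ misses $\K$, then $H\geq0$ gives
\[
\norm f^2=f^TN(:,j)+f^TM(:,\K)H(:,j)\leq\norm f\,\beta_j .
\]
Hence $V(f)$ meets $\K$ whenever $\norm{R(:,j)}>\beta_j$. In a round that is not good, such a $j$ is drawn with probability at least
\[
1-\frac{\norm\beta^2}{\norm R_F^2}\geq1-\frac1{(1+\delta)^2}\geq\frac{3\delta}4 .
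\]
If moreover $\cS$ has the property in Lemma~\ref{lem:net}, the weights in $V(f)$ are doubled.

Call a round \emph{productive} if it or an earlier round is good, or if it doubles the weight of an index in $\K$. Rounds skipped after an early return count as productive. Conditionally on the past, each round is productive with probability at least $\frac23\cdot\frac{3\delta}4=\frac\delta2$. By the Chernoff bound, at least $\delta T/4$ rounds are productive, except with probability $\exp(-\delta T/16)\leq n^{-r}$.

Suppose that this happens and that no round is good. Then some index in $\K$ is doubled at least $\delta T/(4r)$ times. The total weight grows by a factor of at most $1+\epsilon$ per round, so
\[
2^{\delta T/(4r)}\leq n\exp\big(\delta T/(8r)\big).
\]
This implies $\delta T/r\leq21\ln n$, contrary to the choice of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Compute a subspace $U$ of dimension at most $r$ as in Lemma~\ref{lem:subspace}, by an approximate truncated singular value decomposition. Run Algorithm~\ref{alg} with $d=r$, with $\gamma=\delta/(9\chi)$, and with accuracy parameter $\delta/3$. By Lemmas~\ref{lem:subspace} and~\ref{lem:alg}, the error is at most $(1+\delta/3)^2\norm N_F\leq(1+\delta)\norm N_F$. The sample size is $\lceil10x\ln x\rceil$ with $x=24r(r+324\chi^2/\delta^2)/\delta$.
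\end{proof}

\begin{remark}
With $U=\R^m$ and $\gamma=1$ we have $c=0$. Thus $\tilde\cO(mr/\delta)$ columns give relative error $1+\delta$ with no condition on $H$.
\end{remark}

\begin{remark}
The conclusion of \cite{GL18} proposes to study an arbitrary dictionary $D$ in place of $M$, for example a spectral library. Theorem~\ref{th:upper} and its proof hold for $M=D(:,\K)H+N$ as well. The subspace $U$ is still computed from $M$, while $c$, $V(f)$, $y$ and the number $n$ in $T$ and in the failure probability refer to the columns of $D$.
\end{remark}

\subsection{Computational Cost}

The subspace $U$ is computed once. Line~\ref{line:nnls} costs $\cO(mns)$ operations plus $n$ independent convex quadratic programs, which have at most $s$ variables and share one Hessian. Finding $V(f)$ costs $\cO(mn)$ operations. For fixed $r$, $\chi$ and $\delta$, the loop therefore takes $\cO(mn\log n)$ arithmetic operations in total. For comparison, one gradient step for~\eqref{eq:GL} costs $\cO(mn^2)$ operations~\cite{GL18}.

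\section{Lower Bound on the Number of Columns}\label{sec:lower}

A solution with $r$ columns exists by definition, so any lower bound must be computational. We use the following randomized form of the almost exponential time hypothesis.

\begin{hypothesis}\label{hyp}
For no constant $\alpha>0$ can satisfiability of 3-CNF formulas with $\nu$ clauses be decided by a bounded-error randomized algorithm in time $2^{\cO(\nu^{1-\alpha})}$.
\end{hypothesis}

We avoid the exponential time hypothesis itself, since refutations of it have been announced; see \cite{Ring26} and the references in \cite{Mol26}. To our knowledge, these algorithms do not save a power of $\nu$ in the exponent.

\begin{theorem}\label{th:lower}
Assume Hypothesis~\ref{hyp}, and fix $a\geq0$, $\eta\in(0,1)$ and an integer $\Gamma\geq1$. No randomized polynomial-time algorithm, given a nonnegative rational matrix $M$ and $r$, returns a set $\cS$ with
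\[
|\cS|\leq r^{\max(2,\,1+2a)-\eta}
\]
such that, for every decomposition \eqref{eq:model} with $\chi(H)\leq2r^a$, we have $\err(\cS)\leq\Gamma\norm N_F$ with probability at least $2/3$. For $a\leq1/2$, this holds even with $\Gamma=2^{mn}$.
\end{theorem}

For $\chi=2r^a$ and fixed $\delta$, Theorem~\ref{th:upper} uses $\cO(r^{\max(2,1+2a)}\log r)$ columns. The two exponents thus agree for every $a$. Since $a$ is arbitrary, no polynomial in $r$ suffices if $\chi(H)$ is unrestricted.

\subsection{A Gap for Sparse Nonnegative Solutions}

We start from a single linear system. Sparse solutions are known to be hard to approximate, with gaps expressed in the size of the system \cite{AK98,FKT15} or in its restricted condition number~\cite{LMW26}. We need a gap that is an arbitrary power of the sparsity itself, with a residual of almost the order $t^{-1/2}$ for $t$ columns.

\begin{lemma}\label{lem:gap}
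For every integer $C\geq1$ there are $\alpha>0$ and a deterministic algorithm with running time $2^{\cO(\nu^{1-\alpha})}$ that does the following. Given a 3-CNF formula with $\nu$ clauses, $\nu$ large, it computes an integer $k$, a rational matrix $A\in\R_+^{d,n_A}$ whose columns are divided into $k$ groups, and a rational vector $b\in\R^d_+$. We have $k\to\infty$ as $\nu\to\infty$, and $t:=k^C\leq\nu$. Moreover:
\begin{enumerate}
\item[(i)] With $z=\one/\sqrt d$, we have $z^Tb=k^2$, and $\norm{A(:,i)}\leq2k$ for all $i$.
\item[(ii)] If the formula is satisfiable, $b$ is a sum of $k$ columns of $A$, one from each group.
\item[(iii)] Otherwise, $\norm{Ax-b}\geq1/(k\sqrt t)$ for every $x\geq0$ with at most $t$ nonzero entries.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

With a self dictionary, an algorithm could select the column $b$ itself. To prevent this, both reductions below take many copies of the system, called blocks, and use as data all sums of a fixed number of right-hand sides. There are too many such sums to select them all. Both reductions take time $2^{\cO(\nu^{1-\alpha})}$, and $\err(\cS)^2$ can be computed in polynomial time. It therefore suffices to show that $\err(\cS)$ reveals satisfiability. We assume throughout that $\nu$ is large.

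\subsection{The Term $r^2$: Proof of Theorem~\ref{th:lower} for $a\leq1/2$}

Take $C\geq3/\eta$, and scale $A$ and $b$ by a common factor to make them integral.

\paragraph*{Reducing the dimension}
Let $\Pi\in\R^{t+1,d}$ have independent entries, uniform in $\{1,\dots,100(t+1)n_A^t\}$. Let $B$ be a basis matrix of a subspace of dimension $\rho\leq t+1$. Then $\det(\Pi(1{:}\rho,:)B)$ is a nonzero polynomial of degree $\rho$ in the entries of $\Pi$. By the Schwartz--Zippel lemma and a union bound, with probability at least $0.99$ the map $\Pi$ is injective on every subspace spanned by $b$ and at most $t$ columns of $A$. In that event, if the formula is unsatisfiable,
\begin{equation}\label{eq:nosol}
\Pi Ax\neq\Pi b\quad\text{for all $x\geq0$ with at most $t$ nonzero entries.}
\end{equation}
Let $G$ be the largest column sum of $\Pi[A,\ b]$. With $q=t+2$, define the vectors
\[
g_i=\big(\Pi A(:,i),\ G-\one^T\Pi A(:,i)\big),\qquad g_*=\big(\Pi b,\ kG-\one^T\Pi b\big)
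\]
in $\mathbb Z^q_+$. Their entries sum to $G$ and $kG$, respectively.

\paragraph*{The matrix}
Put $r=m=tk+q$. Index the first $tk$ coordinates by pairs $(l,u)$ of a block $l\in[t]$ and a group $u\in[k]$, and let $u(i)$ be the group of column $i$ of $A$. The columns of $M$ are the following vectors, each multiplied by its scale.
\begin{center}
\begin{tabular}{llll}
type & vector & range & scale\\ \hline
atom & $(e_{l,u(i)},\ g_i)$ & $l\in[t]$, $i\in[n_A]$ & $1$\\
target & $(\sum_{l\in T}\sum_ue_{l,u},\ 3g_*)$ & $T\subseteq[t]$, $|T|=3$ & $\Theta$\\
probe & $(e_{l,u},\ G\one)$ & $l\in[t]$, $u\in[k]$ & $\Theta^2$\\
axis & $(0,\ e_j)$ & $j\in[q]$ & $\Theta^3$
\end{tabular}
\end{center}
Here $\Theta=3\Gamma nr\Lambda^{r+1}$, and $\Lambda$ is the largest norm of an unscaled vector, rounded up.

\paragraph*{Satisfiable formulas}
Let $\K$ consist of the axes and, in every block, the $k$ atoms given by Lemma~\ref{lem:gap}(ii). These $r$ columns are linearly independent. Let $H$ be the optimal nonnegative coefficient matrix for them. Each target is a sum of $3k$ chosen atoms, and each probe is one chosen atom plus a nonnegative combination of axes. Only atoms have a residual, so $\norm N_F\leq\sqrt n\Lambda$.

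To bound $\chi(H)$, let $H_0$ be the optimal coefficient matrix for the unscaled vectors. Its entries are at most $\Lambda$, because each fitted vector has norm at most $\Lambda$ and the generators are nonzero, nonnegative and integral. Up to row scaling, $H$ is $H_0$ with each column multiplied by its scale. In the latter matrix, divide the rows of atoms by $\Theta^2$ and the rows of axes by $\Theta^3$. Each row now has an entry $1$, in the column of its own probe or axis, and its other entries are at most $\Lambda/\Theta$. The result is within Frobenius distance $\sqrt{rn}\Lambda/\Theta\leq1/3$ of a matrix with orthonormal rows. Hence $\chi(H)\leq2$, and the algorithm attains $\err(\cS)\leq\Gamma\sqrt n\Lambda$ with probability at least $2/3$.

\paragraph*{Unsatisfiable formulas}
Assume \eqref{eq:nosol}. Since $r\leq2kt$ and $t^\eta\geq k^3$, we have $|\cS|\leq r^{2-\eta}\leq t^2/6$. So at least $t/2$ blocks contain at most $t/3$ selected atoms each. These blocks form more than $t^2/6$ triples, and we fix one, $T$, whose target is not selected.

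Suppose that this target is a nonnegative combination of selected columns. The linear function $(y,g)\mapsto\one^Tg-G\one^Ty$ vanishes on atoms and targets, and is positive on probes and axes. Hence the combination uses only atoms and targets. The first $tk$ coordinates then show that it uses only atoms from the blocks in $T$, and at most $t$ of these are selected. Averaging the coefficients over the three blocks contradicts~\eqref{eq:nosol}.

The unscaled target thus lies outside the cone of the selected vectors. Its nearest point in that cone is its orthogonal projection onto the span of some linearly independent selected vectors. The squared distance is therefore a ratio of two positive integer Gram determinants, with denominator at most $\Lambda^{2r}$. We conclude that $\err(\cS)\geq\Theta\Lambda^{-r}>\Gamma\sqrt n\Lambda$. \qed

\subsection{The Term $r\chi^2$: Proof of Theorem~\ref{th:lower} for $a>1/2$}

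Choose an even $C$ so large that $\lambda=\lceil(C/2+5)/a\rceil$ satisfies $\lambda\leq C$ and $\eta\lambda\geq12+4a$. Put
\[
L=k^\lambda\leq t,\qquad r=Lk,\qquad w=C+1,\qquad\theta=\frac1{k^3\sqrt t},\qquad\Theta=\frac{Ln_A}\theta .
\]
Since $C+10\leq2a\lambda\leq C+10+2a$, we have
\begin{equation}\label{eq:sizes}
r^a\geq k^5\sqrt t\qquad\text{and}\qquad|\cS|\leq r^{1+2a-\eta}\leq\frac{Lt}k\leq\frac14\binom Lw .
\end{equation}
Let the columns of $B$ be the vectors $\one_T$ for all $T\subseteq[L]$ of size $w$, and set
\[
M=\big[\,I_L\otimes A,\ \ \Theta\,B\otimes(b\one^T)\,\big],\qquad\one\in\R^k .
\]
We call the columns of the first part atoms. The second part consists of $n_1=k\binom Lw$ targets, namely $k$ copies of each $\Theta\,\one_T\otimes b$.

\paragraph*{Satisfiable formulas}
Let $A_*$ consist of the $k$ columns of $A$ that sum to $b$, and let $M(:,\K)=I_L\otimes A_*$. Let $H$ be the identity on $\K$, zero on the other atoms, and $\Theta\,B\otimes(\one\one^T+\theta I_k)$ on the targets. The extreme eigenvalues of $BB^T$ are $w\binom{L-1}{w-1}$ and $\binom{L-2}{w-1}$, and their ratio is at most $2w$. Adding $I$ to a Gram matrix does not increase its condition number. Hence
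\[
\chi(H)\leq\sqrt{2w}\,(k+\theta)/\theta\leq k^5\sqrt t\leq r^a .
\]
The residual on the targets is $-\Theta\theta\,B\otimes A_*$, whose columns have norm at most $2k\Theta\theta\sqrt w$. The atoms together have Frobenius norm at most $2k\sqrt{Ln_A}\leq2k\Theta\theta$. Therefore
\begin{equation}\label{eq:yes}
\norm N_F\leq\frac{4\sqrt w\,\Theta\sqrt{n_1}}{k^2\sqrt t}.
\end{equation}

\paragraph*{Unsatisfiable formulas}
Call a block light if it contains at most $t$ selected atoms. By~\eqref{eq:sizes}, all but a fraction $1/k$ of the blocks are light. Hence at least half of the sets $T$ contain a light block and have no selected target. Fix such a $T$, and let $\rho$ be the distance from $\one_T\otimes b$ to the cone of the selected columns. We claim that $\rho\geq1/(2k\sqrt t)$.

Suppose not. Write the nearest point as a nonnegative combination of selected atoms and of vectors $\one_{T'}\otimes b$ with $T'\neq T$. Let $\xi$ be the sum of the coefficients of the latter. Every such $T'$ has a block outside $T$. The inner product with $(\one-\one_T)\otimes z$ therefore gives $k^2\xi\leq\rho\sqrt L$, so $\xi\leq1/2$. In a light block of $T$ we have $\norm{Ax-(1-\xi')b}\leq\rho$, where $0\leq\xi'\leq\xi$ and $x\geq0$ has at most $t$ nonzero entries. Dividing by $1-\xi'$ contradicts Lemma~\ref{lem:gap}(iii).

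It follows that $\err(\cS)\geq\Theta\sqrt{n_1/2}/(2k\sqrt t)$. This exceeds the right-hand side of~\eqref{eq:yes} by the factor $k/(8\sqrt{2w})>\Gamma$. \qed

\section{Conclusion and Further Work}

We showed that nonnegative regression with self dictionary admits a relative-error guarantee in the Frobenius norm under arbitrary noise. What governs the problem is the conditioning of the abundances. Under Hypothesis~\ref{hyp}, for fixed accuracy and $\chi=2r^a$, the number of columns needed in polynomial time is $r^2+r\chi^2$, up to a factor $r^{o(1)}$.

The guarantee concerns the fit. It does not identify the endmembers, since outliers may fit the data equally well. Our constants are large and we have not tested Algorithm~\ref{alg} numerically, so its use as a preselection step for~\eqref{eq:GL} remains to be studied. We also leave open the optimal dependence on $\delta$, and whether Theorem~\ref{th:lower} can be based on $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

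\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Since $V(0)$ is empty, we only need to consider unit vectors $f$. Draw a second independent sample of size $s$. Let $\mathcal E$ be the event that some unit $f$ satisfies $f^Tm_i\leq0$ on the first sample, while at least $\epsilon s/2$ draws of the second sample lie in $V(f)$. If the first sample fails, then $\mathcal E$ has conditional probability at least $1-\exp(-\epsilon s/8)\geq1/2$. So the failure probability is at most $2\Pr(\mathcal E)$.

Fix the $2s$ draws. For each drawn $i$ with $c_i>0$, let $u_i=(I-P)m_i/c_i$, a unit vector. Given a unit $f$, start with $g=0$. As long as $|(f-g)^Tu_i|>\gamma/2$ for some drawn $i$, add $\pm(\gamma/2)u_i$ to $g$, with the sign of $(f-g)^Tu_i$. Each step decreases $\norm{f-g}^2$ by more than $\gamma^2/4$. There are thus fewer than $4/\gamma^2$ steps, and at most $(4s+1)^{4/\gamma^2}$ possible final vectors $g$. For the final $g$, the numbers
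\[
\ell_i=(Pf)^Tm_i+g^T(I-P)m_i-\gamma c_i/2
\]
satisfy $f^Tm_i-\gamma c_i\leq\ell_i\leq f^Tm_i$ for all drawn $i$. Hence the set of draws with $\ell_i>0$ contains every draw in $V(f)$, and no draw with $f^Tm_i\leq0$.

For fixed $g$, the $\ell_i$ are affine functions of $Pf\in U$. The sets $\{i\mid\ell_i>0\}$ then form a family of VC dimension at most $d$, which has at most $(2s+1)^d$ members by Sauer's lemma. Altogether we obtain at most $(4s+1)^{d+4/\gamma^2}=(4s+1)^{\epsilon x}$ sets of draws. This family does not depend on how the draws are divided between the two samples.

Now exchange the $j$th draws of the two samples with probability $1/2$, independently for each $j$. This preserves their joint distribution. If $\mathcal E$ holds afterwards, some set of our family has at least $\epsilon s/2$ elements and lies entirely in the second sample. For a fixed set this has probability at most $2^{-\epsilon s/2}$. Since $x\geq40$ and $\epsilon x\geq5$, we have $4s+1\leq x^3$, and the failure probability is at most
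\[
2\,x^{3\epsilon x}\,2^{-5\epsilon x\ln x}=2\,x^{-(5\ln2-3)\epsilon x}<1/3.
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

A label cover instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and for each edge a constraint on the labels of its two ends. Its value is the largest fraction of edges that a labeling satisfies. We use the following result.

\begin{theorem}[Moshkovitz and Raz \cite{MR10}; see also \cite{Mos15}]\label{th:MR}
There is an integer $c\geq1$ such that the following holds for every sufficiently small constant $\alpha>0$. A 3-CNF formula with $\nu$ clauses can be transformed, in time $2^{\cO(\nu^{c\alpha})}$, into a label cover instance with $|E|\leq\nu^{1+c\alpha+o(1)}$ and $\log_2|\Sigma|\leq\nu^{c\alpha}$. Its value is $1$ if the formula is satisfiable, and at most $\nu^{-\alpha}$ otherwise.
\end{theorem}

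The columns of $A$ will be labelings of large vertex sets, as in \cite{AIM14,DM18}. A sparse solution gives distributions of low entropy on these labelings. We decode them by a conditioning argument in the spirit of correlation rounding \cite{BRS11,RT12}.

\paragraph*{Construction}
Let $J=16C(4c+5)$ and $p=\lceil\nu^{(2c+2)\alpha}\rceil$, where $\alpha$ is so small that Theorem~\ref{th:MR} applies and $p^{J+1}\leq\nu$. Put $k=Jp^2$. For large $\nu$ we have $k\leq\nu^{(4c+5)\alpha}$, and therefore
\begin{equation}\label{eq:t}
t=k^C\leq\nu^{\alpha J/16}\leq\nu .
\end{equation}
Delete isolated vertices, and replicate all edges equally often so that $|E|\geq\nu$. Then duplicate fewer than $p^{J+1}$ edges once each, so that $p^{J+1}$ divides $|E|$. Now $|E|\leq\nu^{1+(c+1)\alpha}$, and the value for an unsatisfiable formula is at most $2\nu^{-\alpha}$.

Give each edge an address in $[p]^{J+1}$, with coordinates numbered $0,\dots,J$, using every address equally often. Let $V_{j,y}$ be the set of ends of the edges whose address has $j$th coordinate $y$. The \emph{windows} are the $k$ sets
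\[
V_{0,y'}\cup V_{j,y},\qquad j\in[J],\quad y,y'\in[p],
\]
taken in a fixed order. A window has at most $4|E|/p$ vertices, and hence at most $2^{4\nu^{1-\alpha}}$ labelings.

Introduce a variable $x_{u,\sigma}$ for each window $u$ and each labeling $\sigma$ of $u$ that satisfies all edges inside $u$. The variables of one window form a group. We write $\sigma_Z$ for the restriction of $\sigma$ to a set $Z$. The system $A_0x=b_0$ has the first equation $k\one^Tx=k^2$, followed by
\[
\sum_\sigma x_{u,\sigma}=1,\qquad
\sum_{\sigma:\ \sigma_{u\cap u'}=\tau}x_{u,\sigma}-\sum_{\sigma:\ \sigma_{u\cap u'}=\tau}x_{u',\sigma}=0,
\]
for all windows $u$, all later windows $u'$, and all labelings $\tau$ of $u\cap u'$. Add zero rows until their number $d$ is a power of $4$. Let $Q$ be the orthogonal Hadamard matrix with entries $\pm1/\sqrt d$ and first column $z$, and set $A=QA_0$ and $b=Qb_0$.

Each column of $A_0$ has first entry $k$ and exactly $k$ other nonzero entries, all $\pm1$. The vector $b_0$ has first entry $k^2$ and $k$ other nonzero entries, all $1$. So $A$ and $b$ are nonnegative, and (i) holds. Restricting a labeling of value $1$ to the windows gives (ii). It remains to prove (iii).

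\paragraph*{Local distributions}
Let $x\geq0$ have at most $t$ nonzero entries and satisfy $\norm{A_0x-b_0}=\norm{Ax-b}<1/(k\sqrt t)$. Normalize the variables of window $u$ to a probability distribution $\mu_u$. This changes them by at most $1/(k\sqrt t)$ in the $\ell_1$ norm. The residuals of the equations for a pair $u,u'$ have at most $t$ nonzero entries, and so have $\ell_1$ norm at most $1/k$. Consequently, for every set $Z\subseteq u\cap u'$:
\begin{itemize}
\item the laws of $\sigma_Z$ under $\mu_u$ and $\mu_{u'}$ are within total variation distance $1/k$;
\item their entropies, in nats, differ by at most $\ln2+(\ln t)/k\leq1$, by coupling and Fano's inequality.
\end{itemize}
If $Z$ lies in some window, call the first such window its \emph{home}. Let $h(Z)\in[0,\ln t]$ be the entropy of $\sigma_Z$ under the distribution of its home.

\paragraph*{A coordinate with small entropy loss}
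For an initial segment $\beta$ of an address, let $V_\beta$ be the set of ends of the edges whose address starts with $\beta$. For $0\leq j\leq J$, let $\Phi_j$ be the average of $h(V_\beta)$ over $\beta\in[p]^{j+1}$. Since $\Phi_0-\Phi_J\leq\ln t$, we can fix $j\in[J]$ with $\Phi_{j-1}-\Phi_j\leq(\ln t)/J$.

Draw an edge $e$ and $y\in[p]$, uniformly and independently. Let $\beta$ consist of coordinates $0,\dots,j-1$ of the address of $e$. Then $\beta$ is uniform in $[p]^j$, and its extension $\beta y$ is uniform in $[p]^{j+1}$. Put $Y=V_{j,y}$, and let $u$ be the window $V_{0,\beta_0}\cup Y$. Let $v$ be the left end of $e$; the right end is treated in the same way. We have $v\in V_\beta\subseteq u$ and $V_{\beta y}\subseteq V_\beta\cap Y$. Writing $\mathsf H_u$ for entropy under $\mu_u$, we get
\[
\mathsf H_u(\sigma_v\mid\sigma_Y)\leq\mathsf H_u(\sigma_{V_\beta}\mid\sigma_{V_{\beta y}})
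=\mathsf H_u(\sigma_{V_\beta})-\mathsf H_u(\sigma_{V_{\beta y}})\leq h(V_\beta)-h(V_{\beta y})+2 .
\]
Let $u'$ be the home of $Y\cup\{v\}$. Passing from $u$ to $u'$ changes the left-hand side by at most $2$, so
\begin{equation}\label{eq:entropy}
\mathbb E_{e,y}\,\mathsf H_{u'}(\sigma_v\mid\sigma_Y)\leq h_1:=\frac{\ln t}J+4 .
\end{equation}

\paragraph*{Decoding}
For a vertex $v$, an index $y$ and a labeling $\tau$ of $Y=V_{j,y}$, define a list $\mathcal L(v,y,\tau)$. It contains the labels of $v$ that have conditional probability at least $\exp(-4h_1)$ given $\sigma_Y=\tau$, under the distribution of the home of $Y\cup\{v\}$. It is empty if $\tau$ has probability zero there. Each list has at most $\exp(4h_1)$ elements.

Apply Markov's inequality to $-\ln\mu_{u'}(\sigma_v\mid\sigma_Y)$ and use \eqref{eq:entropy}. For random $e$, $y$ and $\sigma\sim\mu_{u'}$, the event $\sigma_v\notin\mathcal L(v,y,\sigma_Y)$ has probability at most $1/4$. For $\sigma\sim\mu_u$ it thus has probability at most $1/4+1/k$. Every $\sigma$ in the support of $\mu_u$ satisfies $e$. Hence, with probability at least $1/2-2/k$, the lists of the two ends of $e$ for $\tau=\sigma_Y$ contain a pair of labels that satisfies $e$.

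This last event depends only on $e$, $y$ and $\tau$. If we draw $\tau$ from the home of $Y$ instead, it still has probability at least $1/2-3/k\geq1/4$, and now $(y,\tau)$ is independent of $e$. So we can fix $y$ and $\tau$ such that it holds for a quarter of the edges. Label each vertex by a uniformly random element of its list, or arbitrarily if the list is empty. By~\eqref{eq:t}, the expected fraction of satisfied edges is at least
\[
\tfrac14\exp(-8h_1)=\tfrac14\exp(-32)\,t^{-8/J}\geq\tfrac14\exp(-32)\,\nu^{-\alpha/2}>2\nu^{-\alpha}.
\]
The formula is therefore satisfiable, which proves (iii). \qed

\begin{thebibliography}{99}\small
\bibitem{AIM14} S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, CCC, 2014.
\bibitem{AK98} E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoret. Comput. Sci. 209 (1998).
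\bibitem{AGKM12} S. Arora, R. Ge, R. Kannan and A. Moitra, Computing a nonnegative matrix factorization -- provably, STOC, 2012.
\bibitem{BRS11} B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, FOCS, 2011.
\bibitem{BSZ15} A. Bhaskara, A. T. Suresh and M. Zadimoghaddam, Sparse solutions to nonnegative linear systems and applications, arXiv:1501.01689.
\bibitem{BRRT12} V. Bittorf, B. Recht, C. R\'e and J. A. Tropp, Factoring nonnegative matrices with linear programs, NIPS, 2012.
\bibitem{BHR16} A. Blum, S. Har-Peled and B. Raichel, Sparse approximation via generating point sets, SODA, 2016.
\bibitem{BDM14} C. Boutsidis, P. Drineas and M. Magdon-Ismail, Near-optimal column-based matrix reconstruction, SIAM J. Comput. 43 (2014).
\bibitem{BG95} H. Br\"onnimann and M. T. Goodrich, Almost optimal set covers in finite VC-dimension, Discrete Comput. Geom. 14 (1995).
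\bibitem{C93} K. L. Clarkson, Algorithms for polytope covering and approximation, WADS, 1993.
\bibitem{DV06} A. Deshpande and S. Vempala, Adaptive sampling and fast low-rank matrix approximation, RANDOM, 2006.
\bibitem{DM18} I. Dinur and P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, ITCS, 2018.
\bibitem{DMM08} P. Drineas, M. W. Mahoney and S. Muthukrishnan, Relative-error CUR matrix decompositions, SIAM J. Matrix Anal. Appl. 30 (2008).
\bibitem{ESV12} E. Elhamifar, G. Sapiro and R. Vidal, See all by looking at a few: sparse modeling for finding representative objects, CVPR, 2012.
\bibitem{EMO12} E. Esser, M. M\"oller, S. Osher, G. Sapiro and J. Xin, A convex model for nonnegative matrix factorization and dimensionality reduction on physical space, IEEE Trans. Image Process. 21 (2012).
\bibitem{FKT15} D. Foster, H. Karloff and J. Thaler, Variable selection is hard, COLT, 2015.
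\bibitem{GL14} N. Gillis and R. Luce, Robust near-separable nonnegative matrix factorization using linear optimization, J. Mach. Learn. Res. 15 (2014).
\bibitem{GL18} N. Gillis and R. Luce, A fast gradient method for nonnegative sparse regression with self dictionary, arXiv:1610.01349.
\bibitem{GV14} N. Gillis and S. A. Vavasis, Fast and robust recursive algorithms for separable nonnegative matrix factorization, IEEE Trans. Pattern Anal. Mach. Intell. 36 (2014).
\bibitem{GS12} V. Guruswami and A. K. Sinop, Optimal column-based low-rank matrix reconstruction, SODA, 2012.
\bibitem{HW87} D. Haussler and E. Welzl, $\epsilon$-nets and simplex range queries, Discrete Comput. Geom. 2 (1987).
\bibitem{HMT08} S. Hyv\"onen, P. Miettinen and E. Terzi, Interpretable nonnegative matrix decompositions, KDD, 2008.
\bibitem{KSK13} A. Kumar, V. Sindhwani and P. Kambadur, Fast conical hull algorithms for near-separable non-negative matrix factorization, ICML, 2013.
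\bibitem{LMW26} H. Lin, V. Mirrokni and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.
\bibitem{Miz21} T. Mizutani, Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability, arXiv:2109.02863.
\bibitem{Mol26} H. Molter, Running-time lower bounds under FPT $\neq$ W[1], arXiv:2611.26080.
\bibitem{Mos15} D. Moshkovitz, The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover, Theory Comput. 11 (2015).
\bibitem{MR10} D. Moshkovitz and R. Raz, Two-query PCP with subconstant error, J. ACM 57 (2010).
\bibitem{RT12} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA, 2012.
\bibitem{Ring26} A refutation of \#ETH via ring CSPs, and its algorithmic consequences, arXiv:2612.34699.
\bibitem{SSZ10} S. Shalev-Shwartz, N. Srebro and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010).
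\bibitem{Z02} T. Zhang, Covering number bounds of certain regularized linear function classes, J. Mach. Learn. Res. 2 (2002).
\end{thebibliography}

\end{document}
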